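# Age of Information in Reservation Multi-Access Networks with Limited Update Lifetime: Lower Bounds and Replicated Reservations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang and Chen analyzed the average Age of Information (AAoI) of FSA-RD-One, a reservation scheme in which a status update is considered in one frame only and uses at most one of $V$ reservation mini-slots. This paper determines how far such a scheme can be improved. We consider $N$ users with a fixed total load $\lambda<1$, frames of constant length, data slots assigned to one user each, and collision mini-slots without interference cancellation. An update may be delivered only in the $R$ frames after its generation, where $R$ is fixed. For all $V$ above a constant, we prove that the least possible excess of the AAoI over the age at the source is
$$\Theta(\ln N)+N\exp\!\big(-\Theta(V^{R/(R+1)})\big).$$
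The lower bound allows user-specific and age-dependent rules, collision detection, polling and unlimited feedback. The upper bound uses replicated reservations and $V$ feedback bits per frame. Consequently, $\Theta((\ln N)^{1+1/R})$ mini-slots are necessary and sufficient for logarithmic excess age, whereas FSA-RD-One needs $\Omega(N)$. For $R=1$, when only users with an update contend and only decoded users are served, we determine the constant in the exponent for large networks to within a factor $\sqrt\lambda$.

## I. Introduction

The Age of Information (AoI) of a source is the age of the newest of its updates held by the receiver [2]. When updates are generated at random, part of this age is unavoidable, since even the copy at the source grows old between updates. An access protocol is responsible only for the remainder, which we call the excess age.

Many random access protocols have been studied under this metric. Yates and Kaul [3] compared scheduled access with slotted ALOHA. Chen, Gatsis, Hassani and Bidokhti [4] showed that stabilized slotted ALOHA has excess age $o(N)$ below load $1/e$, provided that updates may be retransmitted indefinitely. Munari [5] analyzed packet repetition with interference cancellation, and the use of mini-slots was examined in [6]. Recent studies treat reservation with energy harvesting [7] and framed access with delayed feedback [8].

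Wang and Chen [1] considered Frame Slotted ALOHA with Reservation and Data slots (FSA-RD). A user sends a short request in one of $V$ mini-slots, and a $V$-bit feedback message allocates the data slots. Their closed-form results concern FSA-RD-One, which drops an update after one frame. They optimize the reservation probability and the frame size, and leave other contention schemes for future work. Two questions remain. How much of the excess age of FSA-RD-One is forced by the one-frame rule? How much is gained from each additional frame?

Several known tools bear on these questions. Sending copies of a packet goes back to diversity ALOHA [9]. In a single round, the analysis of this idea is that of Bloom filters [10] and almost disjunctive codes [11], and converse bounds appear in group testing [11]–[13]. For several rounds, the selection schemes of [14], [15] resolve every set of $k$ out of $N$ users with $O(k\ln(N/k))$ slots. In our problem the relevant values are $k=\Theta(\ln N)$ and a failure probability near $1/N$, for which these constructions use $\Theta(\ln^2N)$ mini-slots.

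The result closest in form to ours is due to Huang, Pettie, Zhang and Zhang [16]. They found a cost of order $Ek^{1/R}$ for testing $k$ equalities between two parties in $R$ rounds with error $2^{-E}$, when $E\ge k$ and $R$ is fixed. We obtain a tradeoff of the same shape for the collision channel by a different argument. We know of no earlier bound of this kind for reservation access.

### A. Contributions

Throughout, the load $\lambda\in(0,1)$ and the l'etime $R\ge1$ are fixed.

First, we prove that every reservation scheme in the model of Section II has excess age at least $N\exp(-CV^{R/(R+1)})$, whatever its frame size (Theorem 1). The proof exhibits groups of users of decreasing sizes, each of which hides all the smaller groups for one frame. Hidden users leave the observations of the access point unchanged, so neither feedback nor inference exposes them.

Second, we give a scheme that matches this exponent up to a constant factor, without collision detection (Theorem 2). Together, the two bounds show that logarithmic excess age requires $\Theta((\ln N)^{1+1/R})$ mini-slots. Schemes limited to one mini-slot per user and frame need $N^{\Omega(1)}$ of them.

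Third, we take $R=1$ and keep the sending and granting rules of [1]. As $N\to\infty$ and then $V\to\infty$, our upper and lower bounds on the exponent differ by a factor $\sqrt\lambda$ (Theorem 3). They therefore meet as the load approaches one.

## II. System Model

### A. System Description

There are $N\ge2$ users and one access point (AP). Frame $i$ consists of the slots $iM,\dots,iM+M-1$, where $M\ge2$ is a design parameter. Its first slot is divided into $V$ mini-slots, and the other $M-1$ are data slots.

Each user independently generates an update at the start of each slot with probability $\rho=\lambda/N$. The users that generate an update in frame $i$ form *cohort* $i$. A user belongs to it with probability
$$p=1-(1-\rho)^M,\qquad \frac{M\rho}{1+M\rho}\le p\le M\rho. \tag{1}$$
Arrivals are defined for all integer slots. The protocol starts in frame $0$, with the AP holding all earlier updates.

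A *reservation scheme with lifetime $R$* is any protocol that obeys the following rules. Its randomness is collected in a seed that is independent of the arrivals and may be known to everyone.

- **(S1)** In each frame, each user selects a set of mini-slots, its *pattern*, and sends a packet in each of them. Whatever a user sends in frame $i$ is a function of its index, its arrivals before frame $i$, the feedback so far, and the seed.
- **(S2)** In each mini-slot, the AP observes "idle" if nobody sends, the packet and its sender if one user sends, and "collision" otherwise.
- **(S3)** The AP assigns each data slot to at most one user, and only that user sends in it. The assignments and any other feedback are broadcast. They are arbitrary functions of the AP's observations and the seed.
- **(S4)** An update generated in frame $i$ can be delivered only in a data slot of frames $i+1,\dots,i+R$.

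A member of cohort $i$ is *missed* if it receives no data slot in frames $i+1,\dots,i+R$.

A scheme with $R=1$ is *plain* if only members of the preceding cohort send, and data slots go only to users decoded in the same frame. FSA-RD-One is a plain scheme whose patterns have at most one element.

The letters $c$ and $C$ denote positive constants that depend only on $\lambda$ and $R$ and may change from line to line.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ M,\ V$ | Number of users, frame size, number of mini-slots |
| $\lambda=N\rho,\ R$ | Total load, lifetime in frames |
| $\mathcal E$ | Excess age |
| $L$ | $V^{R/(R+1)}$ |
| $\ell$ | $\min\{M,\ V/M^{1/R}\}$ |
| $I=I(\lambda)$ | $\lambda-1-\ln\lambda$ |

### B. The Evolution of AoI

Let $\delta_u(t)$ be $t$ minus the generation time of the newest update of user $u$ delivered before slot $t$. Define $g_u(t)$ in the same way from the newest update *generated* before slot $t$. Then $\delta_u(t)\ge g_u(t)$ and $\mathbb E[g_u(t)]=1/\rho$. The AAoI and the excess age are
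$$\bar\Delta=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{u=1}^N\mathbb E[\delta_u(t)],\qquad \mathcal E=\bar\Delta-\frac1\rho .$$

For FSA-RD-One with reservation probability $\gamma$, it is shown in [1, Sec. IV] that
$$\bar\Delta=\frac{M}{\sigma p}-\frac{M(1-p)}p+\frac1\rho-\frac{M+1}2+\mathbb E[\alpha].$$
Here $\alpha\ge2$ is the position of the assigned slot, and the success probability satisfies $\sigma\le\gamma(1-\gamma p/V)^{N-1}$. Since this gives $1/\sigma\ge1+(N-1)p/V$, every choice of $\gamma$ yields
$$\mathcal E\ge\frac{M(N-1)}V+\frac M2\qquad\text{for FSA-RD-One}. \tag{2}$$
This is the benchmark for what follows.

## III. Analysis of AAoI for Arbitrary Reservation Schemes

We first relate the excess age to missed users. Fix an integer $h\ge1$. A user is *quiet* around frame $i$ if it generates no update in the $h$ slots before that frame or in the $h$ slots after it. Let $Z_i$ be the number of quiet members of cohort $i$ that are missed.

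**Lemma 1.** Every scheme with lifetime $R$ satisfies
$$\mathcal E\ge\frac M4\qquad\text{and}\qquad \mathcal E\ge \frac{h^2}{NM}\,\inf_{i\ge0}\mathbb E[Z_i].$$

*Proof.* See Appendix A.

### A. Evaluation of the Hiding Probability

A user goes unnoticed if every mini-slot of its pattern already contains a collision. The next lemma bounds the probability of this event for any distribution of patterns. Its first step is the entropy argument familiar from group testing (cf. [11]).

**Lemma 2.** Let $X,Y_1,\dots,Y_{2j}$ be i.i.d. random subsets of $\{1,\dots,V\}$. With probability at least $4^{-V/j}$, every element of $X$ lies in at least two of $Y_1,\dots,Y_{2j}$. If the sets have at most $w$ elements, this probability is also at least $(V+1)^{-2w}$.

*Proof.* See Appendix B.

We now apply this over $R$ frames, during which the patterns react to the feedback. Choose positive integers $j_1,\dots,j_R$ and put
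$$n_r=1+2\sum_{s=r}^Rj_s\quad(1\le r\le R+1),\qquad n=n_1,\qquad \pi=\prod_{r=1}^R\beta_r^{\,n_{r+1}}, \tag{3}$$
where $\beta_r=4^{-V/j_r}$. If all patterns have at most $w$ elements, we may take $\beta_r=(V+1)^{-2w}$ instead. The *arrival vector* of a user in frame $i$ records the slots of that frame in which it generates updates.

**Lemma 3.** Consider a scheme satisfying (S1)–(S3). Fix the seed and all arrivals, except the frame-$i$ arrivals of $N'\ge n$ users called *candidates*. Suppose that exactly $n$ candidates belong to cohort $i$. Suppose also that they form a uniformly random ordered sample, with independent arrival vectors conditioned to be nonzero. Then the last user of the sample is missed with probability at least
$$\pi-\frac{n\big(n+R(2V+M)\big)}{N'}.$$

*Proof.* See Appendix C.

### B. Evaluation of $\mathbb E[Z_i]$

A user may be missed because its cohort outnumbers the data slots, or because it stays hidden. Each cause gives a bound.

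**Lemma 4.** Let $M\le N/(16R)$ and $h=\lfloor1/(8\rho)\rfloor$. Under (S1)–(S3),
$$\mathbb E[Z_i]\ge\frac12\Big(\frac{\lambda}{4R}\Big)^{RM}e^{-2M}. \tag{4}$$
If, in addition, $M\ge32/\lambda$ and $n\le\lambda M/8$, then
$$\mathbb E[Z_i]\ge\frac{\lambda M}{32}\Big(\pi-\frac{12RnVM}{N}\Big). \tag{5}$$

*Proof.* See Appendix D.

**Theorem 1.** There is a constant $C=C(\lambda,R)$ such that every reservation scheme with lifetime $R$ satisfies the following, for all $N\ge2$, $M\ge2$ and $V\ge1$.

(a) $\mathcal E\ge\max\{M/4,\ Ne^{-CM}\}$.

(b) $\mathcal E\ge Ne^{-CL}$.

(c) If $V\ge M\ln M$, then $\mathcal E\ge Ne^{-C\ell}$.

(d) If all patterns have at most $w\ge1$ elements, then $\mathcal E\ge N(V+1)^{-Cw}$.

*Proof.* If $M>N/(16R)$, Lemma 1 gives $\mathcal E\ge N/(64R)$, and all claims follow for large $C$. Otherwise $N\ge32$, so the value of $h$ in Lemma 4 is at least $N/16$. Lemma 1 then gives
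$$\mathcal E\ge \frac{N}{256M}\inf_i\mathbb E[Z_i]. \tag{6}$$
Together with (4), this proves (a).

Let $M_0=2^{R+5}/\lambda$. If $M<M_0$, then (a) gives $\mathcal E\ge cN$, which implies the other claims. We therefore assume $M\ge M_0$. For $n\le\lambda M/8$, we combine (5), (6) and $M\le4\mathcal E$ to get
$$\mathcal E\ge\frac{\lambda}{8192}\big(N\pi-48RnV\mathcal E\big),\qquad\text{and hence}\qquad \mathcal E\ge\frac{cN\pi}{nV}. \tag{7}$$

For a real number $m\in[M_0,M]$, take $b=\lfloor(\lambda m/32)^{1/R}\rfloor\ge2$ and $j_r=b^{R+1-r}$. Then $n_r\le4b^{R+1-r}$, so $n\le\lambda m/8$ and $n_{r+1}/j_r\le4/b$. It follows that
$$\pi\ge4^{-4RV/b}\ge e^{-CV/m^{1/R}},\qquad \mathcal E\ge\frac{cN}{mV}\,e^{-CV/m^{1/R}}. \tag{8}$$

To prove (b), use (a) if $M\le L$. Otherwise use (8) with $m=\max\{L,M_0\}$, noting that $V/m^{1/R}\le L$ and $\ln(mV)\le CL$.

To prove (c), use (a) if $\ell=M$. Otherwise $M>L\ge\sqrt V$ and $\ell\ge V/M\ge\ln M$. Thus $MV\le M^3\le e^{3\ell}$, and (8) with $m=M$ applies.

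To prove (d), take $j_r=1$ for all $r$. Then $n=2R+1\le\lambda M/8$ and $\pi=(V+1)^{-2wR^2}$, and (7) applies. ∎

## IV. FSA-RD with Replicated Reservations

We keep the frame structure and the $V$-bit feedback of [1]. The AP does not need collision detection, but it reads the sender of each decoded request. The mini-slots are divided into $R$ blocks of $V'=\lfloor V/R\rfloor$ mini-slots each. Let
$$k_r=M^{1-(r-1)/R},\qquad r=1,\dots,R+1 .$$
Each cohort $i$ is handled as follows.

1. In frame $i+r$, for $r=1,\dots,R$, each member not yet acknowledged sends in each mini-slot of block $r$ independently with probability $1/k_r$.
2. For each user decoded in that block, the AP sets the feedback bit of the first mini-slot in which the user was decoded. All other bits are zero.
3. The first $M-1$ acknowledged members use the data slots of frame $i+R$, in the order of their feedback bits. Each sends its newest update generated before that frame.

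A user that belongs to several cohorts acts for each of them separately. Raising the sending probability as the contenders thin out is classical [14]. Here the step is chosen so that $R$ frames suffice.

### A. Evaluation of the Miss Probability and the AAoI

Let $\varepsilon$ be the probability that a given member of a cohort obtains none of that cohort's data slots.

**Lemma 5.** If $V'\ge2eM\ln M$, then
$$\varepsilon\le\lambda^{-1}e^{-IM}+R\exp\Big(-\frac{V'}{2eM^{1/R}}\Big).$$

**Lemma 6.** Suppose that all cohorts follow the same rule, treating their members symmetrically, with disjoint mini-slots, disjoint data slots and independent coins. If $\varepsilon<1$, then
$$\mathcal E\le(R+1)M+\frac{M+\varepsilon/\rho}{1-\varepsilon}. \tag{9}$$

*Proof of Lemmas 5 and 6.* See Appendix E.

**Theorem 2.** There are constants $c$ and $M_1$, depending only on $\lambda$ and $R$, such that for $M\ge M_1$ and $V\ge6RM\ln M$ the scheme above satisfies
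$$\varepsilon\le e^{-c\ell},\qquad \mathcal E\le(R+3)M+Ne^{-c\ell}.$$

*Proof.* For $M\ge3$, the assumption gives $V'\ge2eM\ln M$, $V'\ge V/(2R)$ and $\ell\ge\ln M$. For large $M_1$, Lemma 5 therefore gives $\varepsilon\le(\lambda/2)e^{-c\ell}$. Now apply (9). ∎

By Theorem 1(c), this exponent has the right order for each frame size in the stated range. Optimizing the frame size gives our main result. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all frame sizes and all reservation schemes with lifetime $R$.

**Corollary 1.** There are constants $c$, $C$ and $V_0$, depending only on $\lambda$ and $R$, such that for all $N\ge2$ and $V\ge V_0$,
$$c\ln N+Ne^{-CV^{R/(R+1)}}\ \le\ \mathcal E^*\ \le\ C\ln N+Ne^{-cV^{R/(R+1)}} .$$

*Proof.* Theorem 1(a) gives $\mathcal E\ge(\ln N)/(8C)$ if $M\ge(\ln N)/(2C)$, and $\mathcal E\ge\sqrt N$ otherwise. Averaging this bound with Theorem 1(b) proves the left inequality.

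For the right inequality, apply Theorem 2 with
$$M=\min\big\{\lfloor L\rfloor,\ \max\{M_1,\lceil(\ln N)/c\rceil\}\big\}.$$
Its assumptions hold for large $V_0$, and $\ell=M$ because $M\le L$. ∎

Thus the excess age is always at least of order $\ln N$, and this order is attainable exactly when $V=\Omega((\ln N)^{1+1/R})$. With one mini-slot per user and frame, Theorem 1(d) forces $V\ge N^{\Omega(1)}$. For FSA-RD-One, logarithmic excess age forces $M=\Omega(\ln N)$ by Theorem 1(a), and then $V=\Omega(N)$ by (2).

**Remark.** The lifetime rule is needed for our AAoI lower bounds, but Lemmas 3 and 4 do not use it. Fix $V\ge M\ln M$ and let $N$ be large. Dividing (4) or (5) by $Np\le M$, and using (8) with $m=M$, shows that a fraction at least $e^{-C\ell}$ of cohort members wait more than $R$ frames for a data slot. This holds under (S1)–(S3) alone, and hence also for FSA-RD with unlimited retransmissions. Theorem 2 attains the same order of exponent in its range.

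### B. Explicit Constants for One Reservation Attempt

For $R=1$ we use the patterns of a Bloom filter [10]. Form $w=\lfloor V/q\rfloor$ groups of $q$ mini-slots. Each member sends in one uniformly chosen mini-slot of each group, and steps 2 and 3 are unchanged. This scheme is plain. If the cohort has $k\le M-2$ other members, a user is missed with probability
$$\big(1-(1-1/q)^k\big)^w. \tag{10}$$

Let $\mathcal E^o$ be the infimum of $\mathcal E$ over all plain schemes and all frame sizes.

**Theorem 3.** For fixed $\lambda\in(0,1)$, as $V\to\infty$,
$$e^{-(1+o(1))(\ln2)\sqrt{IV/\lambda}}\le\liminf_{N\to\infty}\frac{\mathcal E^o}N\le\limsup_{N\to\infty}\frac{\mathcal E^o}N\le e^{-(1+o(1))(\ln2)\sqrt{IV}} .$$

*Proof.* See Appendix F.

At $\lambda=0.9$, for example, the two exponents differ by less than $6\%$.

## V. Numerical Results

Table II evaluates the bounds for $R=1$ and $\lambda=0.1$. No simulation is involved. The FSA-RD-One column follows from (2) and holds for every $\gamma$ and $M$.

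For the scheme of Section IV-B, the number of other cohort members is stochastically dominated by a Poisson variable of mean $\lambda M$, because $-(N-1)\ln(1-\rho)\le\lambda$. We average (10) over this variable, count $k\ge M-1$ as a miss, and substitute the result in (9).

**Table II. Excess age in slots**

| $N$ | $V$ | FSA-RD-One | $(M,w,q)$ | Bound on $\varepsilon$ | Replicated reservations |
|---|---|---|---|---|---|
| $10^3$ | 32 | $\ge63$ | $(6,4,8)$ | $1.1\times10^{-3}$ | $\le30$ |
| $10^4$ | 64 | $\ge313$ | $(9,8,8)$ | $3.3\times10^{-5}$ | $\le31$ |
| $10^5$ | 128 | $\ge1563$ | $(12,8,16)$ | $8\times10^{-7}$ | $\le37$ |

The gains concern the excess age only, since the larger term $1/\rho$ is common to all schemes. Their price is $w$ reservation packets per request in place of one.

## VI. Conclusions

For a fixed load below one and a fixed lifetime of $R$ frames, the least excess age of reservation access is $\Theta(\ln N)+N\exp(-\Theta(V^{R/(R+1)}))$ once $V$ exceeds a constant. The $N/V$ penalty of FSA-RD-One is therefore avoidable under the same one-frame rule. Replicated requests with $V$-bit feedback reach the optimal order of the exponent. Collision detection, polling and longer feedback can improve only its constant.

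We have not determined that constant, apart from the bounds in Theorem 3. Lifetimes that grow with $N$, variable frame lengths and receivers with interference cancellation are not covered.

## Appendix A: Proof of Lemma 1

At slot $t=iM+a$, with $0\le a<M$, the AP holds no update generated in frame $i$. Hence $\delta_u(t)\ge g_u(iM)+a$. Averaging over $a$ gives $\mathcal E\ge(M-1)/2\ge M/4$.

Suppose that $u$ is counted by $Z_i$. By (S4), its updates from frame $i$ are never delivered. In each of the $h$ slots $t$ after that frame, the newest update of $u$ comes from frame $i$. The newest update of $u$ at the AP was generated more than $h$ slots before frame $i$ began. Thus $\delta_u(t)-g_u(t)\ge h$.

A pair $(u,t)$ is charged only to the frame containing the newest update of $u$, so no pair is counted twice. Each frame therefore contributes at least $h^2Z_i$ to the sum of $\delta_u(t)-g_u(t)$. Taking expectations and dividing by $NM$ proves the claim. ∎

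## Appendix B: Proof of Lemma 2

Let $U=Y_1\cup\dots\cup Y_j$, $f(A)=\Pr(X\subseteq A)$ and $P(A)=\Pr(U=A)$. The event $U=A$ forces $Y_1,\dots,Y_j\subseteq A$, so $P(A)\le f(A)^j$. The entropy $H(U)$ is at most $V\ln2$. By Jensen's inequality,
$$\Pr(X\subseteq U)=\mathbb E[f(U)]\ge\mathbb E\big[P(U)^{1/j}\big]\ge e^{-H(U)/j}\ge2^{-V/j}.$$

If the sets have at most $w$ elements, they take at most $(V+1)^w$ values. In that case $\Pr(X\subseteq U)\ge\Pr(X=Y_1)\ge(V+1)^{-w}$.

Let $U'=Y_{j+1}\cup\dots\cup Y_{2j}$. Given $X$, the events $X\subseteq U$ and $X\subseteq U'$ are independent and equally likely. Jensen's inequality gives $\Pr(X\subseteq U\cap U')\ge\Pr(X\subseteq U)^2$. ∎

## Appendix C: Proof of Lemma 3

Number the frames so that frame $i$ is frame $0$. A *type* is a pair consisting of a candidate and a nonzero arrival vector. Let $\nu$ be the law of a uniform candidate with an independent arrival vector conditioned to be nonzero.

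For a list $A$ of types, let $\mathsf{Run}(A)$ be the execution in which the listed candidates have the listed vectors and the other candidates generate nothing in frame $0$. If a user is listed twice, its first entry is used. The execution is determined by $A$.

Draw $n$ independent types from $\nu$. Divide them, in order, into groups $G_1,\dots,G_{R+1}$, with $2j_r$ entries in $G_r$ for $r\le R$ and one entry in $G_{R+1}$. Let $A_r$ be the list formed by the first $r$ groups, with $A_0$ empty. For $r=1,\dots,R$, define three objects.

- $S_r(z)$ is the pattern that type $z$ would use in frame $r$ after receiving the feedback that $\mathsf{Run}(A_{r-1})$ produces before that frame.
- $D_r$ is the set of types $z$ such that every mini-slot of $S_r(z)$ belongs to $S_r(y)$ for at least two entries $y$ of $G_r$.
- $W_r$ is a set of *witnesses* from frame $r$ of $\mathsf{Run}(A_r)$. It consists of the users assigned a data slot, the sender of each decoded mini-slot, and the two senders of lowest index in each collision.

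The map $S_r$ depends only on $A_{r-1}$. The sets $D_r$ and $W_r$ depend only on $A_r$, and $|W_r|\le2V+M$.

**Step 1: probability of hiding.** Let $\mathcal H_r$ be the event that, for every $a\le r$, all entries of $G_{a+1},\dots,G_{R+1}$ lie in $D_a$.

Condition on $A_{r-1}$ and $\mathcal H_{r-1}$. The only condition imposed on the later entries is that each lies in the fixed set $D_1\cap\dots\cap D_{r-1}$. These entries are therefore i.i.d., with a law $\nu'$ obtained by conditioning $\nu$ on that set. Since $S_r$ is now a fixed map, their patterns are i.i.d. as well.

Lemma 2 gives $\mathbb E[\nu'(D_r)]\ge\beta_r$, where the expectation is over $G_r$. There are $n_{r+1}$ entries after $G_r$, so
$$\Pr(\mathcal H_r\mid A_{r-1},\mathcal H_{r-1})=\mathbb E\big[\nu'(D_r)^{n_{r+1}}\big]\ge\beta_r^{\,n_{r+1}} .$$
Multiplying over $r$ gives $\Pr(\mathcal H_R)\ge\pi$.

**Step 2: exceptional samples.** Let $\mathcal B$ be the event that two entries have the same user, or that the user of an entry of $G_s$ lies in $W_r$ for some $r<s$. The users in $G_s$ are uniform and independent of $A_r$ when $r<s$. A union bound gives
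$$\Pr(\mathcal B)\le\frac{n\big(n+R(2V+M)\big)}{N'} .$$

**Step 3: hidden users change nothing.** Assume that $\mathcal H_R$ occurs and $\mathcal B$ does not. We claim that, for $0\le r\le R$ and $s\ge r$, the executions $\mathsf{Run}(A_s)$ and $\mathsf{Run}(A_r)$ have the same AP observations and feedback through frame $r$.

For $r=0$ this follows from (S1). Suppose that it holds for $r-1$. Then both executions agree with $\mathsf{Run}(A_{r-1})$ before frame $r$. Call the users of $G_{r+1},\dots,G_s$ *changed*. Every other user sends the same reservation packets in frame $r$ of both executions. No witness in $W_r$ is changed.

A mini-slot that is a collision in $\mathsf{Run}(A_r)$ keeps its two witnesses, so it is a collision in $\mathsf{Run}(A_s)$.

Now consider a mini-slot with at most one sender in $\mathsf{Run}(A_r)$. That sender, if any, is a witness and sends the same packet in $\mathsf{Run}(A_s)$. A changed user of type $z$ uses the pattern $S_r(z)$ in $\mathsf{Run}(A_s)$. Since $z\in D_r$, every mini-slot of that pattern is used by two distinct users of $G_r$ in both executions. The pattern therefore avoids the mini-slot under consideration.

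The AP thus sees the same reservation slot and gives the same feedback. The users assigned data slots are witnesses, so they send the same data. This proves the claim.

Taking $s=R+1$ shows that the users served in frame $r$ of $\mathsf{Run}(A_{R+1})$ lie in $W_r$, for every $r\le R$. The last user lies in none of these sets and is missed.

**Step 4: conclusion.** Conditioned on all users being distinct, the list has the law specified in the lemma. The event $\mathcal H_R\setminus\mathcal B$ implies distinctness, so its conditional probability is at least $\pi-\Pr(\mathcal B)$. ∎

## Appendix D: Proof of Lemma 4

Condition on the seed, on the arrivals outside frame $i$, and on the frame-$i$ arrivals of the users that are not quiet. This fixes the number $Q$ of quiet users.

A user fails to be quiet with probability at most $2h\rho\le1/4$. By Markov's inequality, $Q\ge N/2$ with probability at least $1/2$. We work on this event. The number $K$ of quiet cohort members is binomial with parameters $Q$ and $p$. By (1), its mean satisfies $\lambda M/4\le Qp\le M$.

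If $K=RM$, then $Z_i\ge1$, because $R$ frames contain only $R(M-1)$ data slots. Since $Q\ge RM$ and $\rho\le1/2$,
$$\Pr(K=RM)\ge\Big(\frac{Qp}{RM}\Big)^{RM}(1-\rho)^{MN}\ge\Big(\frac\lambda{4R}\Big)^{RM}e^{-2M}.$$
This proves (4).

If $M\ge32/\lambda$, then $Qp\ge8$. By Chebyshev's inequality, $|K-Qp|\le Qp/2$ with probability at least $1/2$. In that case
$$n\le\lambda M/8\le K\le3M/2\le N/4 .$$

Given such a value of $K$, list the quiet members in uniformly random order. Condition on the first $K-n$ of them and on their arrival vectors. The last $n$ then satisfy the assumptions of Lemma 3, with $N'=Q-K+n\ge N/4$.

Since $n+R(2V+M)\le3RVM$, the last member is missed with probability at least $\pi-12RnVM/N$. As the order is uniform, the expected number of missed quiet members is $K$ times the probability that the last one is missed. Including the two factors of $1/2$ proves (5), which is trivial if its right side is negative. ∎

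## Appendix E: Proofs of Lemmas 5 and 6

*Lemma 5.* The number $K$ of other members of a user's cohort is binomial with mean at most $\lambda M$. By Markov's inequality,
$$\Pr(K\ge M-1)\le\lambda^{M-1}\,\mathbb E[\lambda^{-K}]\le\lambda^{M-1}e^{(1-\lambda)M}=\lambda^{-1}e^{-IM}. \tag{11}$$
Outside this event the cohort has fewer than $k_1=M$ members, so every acknowledged member is served.

Suppose that fewer than $k_r$ members enter attempt $r$. Let $s=\lceil k_{r+1}\rceil$, and fix a set of $s$ of them. Each mini-slot of block $r$ independently decodes a member of this set with probability at least
$$\frac s{k_r}\Big(1-\frac1{k_r}\Big)^{k_r-1}\ge\frac s{ek_r}.$$

The assumption on $V'$ gives $\ln k_r\le V'/(2ek_r)$. By a union bound over the sets, the probability that $s$ or more members remain is at most
$$k_r^{\,s}\exp\Big(-\frac{sV'}{ek_r}\Big)\le\exp\Big(-\frac{sV'}{2ek_r}\Big)\le\exp\Big(-\frac{V'}{2eM^{1/R}}\Big).$$
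Otherwise fewer than $k_{r+1}$ members remain. Since $k_{R+1}=1$, summing over the $R$ attempts proves the lemma. ∎

*Lemma 6.* Fix a user. The events that it belongs to cohort $i$ and is served for that cohort are independent over $i\ge0$, each with probability $p(1-\varepsilon)$. For $i<0$, membership alone suffices, by the initial condition.

At a slot of frame $f$, all cohorts up to $f-R-1$ are finished. The latest one that served the user is $f-R-G$, where $G\ge1$ and $\mathbb E[G]\le1/(p(1-\varepsilon))$. The age of the user is at most $(R+1+G)M$. By (1), $M/p\le1/\rho+M$, and (9) follows. ∎

## Appendix F: Proof of Theorem 3

*Upper bound.* Take $M=\lceil(\ln2)\sqrt{V/I}\,\rceil$ and $q=\lceil M/\ln2\rceil+1$. Then $(1-1/q)^M\ge e^{-M/(q-1)}\ge1/2$. By (10) and (11),
$$\varepsilon\le\lambda^{-1}e^{-IM}+2^{-\lfloor V/q\rfloor}=e^{-(1+o(1))(\ln2)\sqrt{IV}} .$$
Lemma 6 gives the result.

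*Lower bound.* Fix a large $V$, and put
$$h=\Big\lfloor\frac1{V\rho}\Big\rfloor,\qquad \lambda'=\lambda\Big(1-\frac5V\Big),\qquad M^*=(\ln2)\sqrt{\frac V{\lambda I}} .$$
Let $N\ge V^2$. Then $h\ge N/(2V)$, and Lemma 1 gives
$$\frac{\mathcal E}N\ge\frac{\inf_i\mathbb E[Z_i]}{4V^2M}. \tag{12}$$
By Markov's inequality, at least $(1-4/V)N$ users are quiet with probability at least $1/2$. We work on this event and distinguish three ranges of $M$.

*Case $M\le M^*$.* The number of quiet cohort members dominates a binomial variable whose law tends, as $N\to\infty$, to the Poisson law with mean $\lambda'M$. By Stirling's bound, this law gives the value $M$ probability at least $e^{-MI(\lambda')}/(e\sqrt M)$. With $M$ or more quiet members, $Z_i\ge1$. There are finitely many frame sizes in this range, and for all of them (12) gives
$$\liminf_{N\to\infty}\frac{\mathcal E}N\ge\frac{e^{-M^*I(\lambda')}}{8eV^2(M^*)^{3/2}}. \tag{13}$$

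*Case $M^*<M\le N$.* We use the correlation argument of Mézard and Toninelli [12] and Aldridge [13]. Condition on the seed, on the arrivals outside frame $i$, and on the arrival vector that each user would have if it joined cohort $i$. Each user $u$ then has a fixed pattern $S_u$, which it sends in frame $i+1$ exactly when it joins the cohort. Users join independently with probability $p$.

Let $d_v$ be the number of quiet users whose pattern contains mini-slot $v$. Let $\mathcal U$ be the set of quiet users whose patterns contain no $v$ with $d_v=1$. At most $V$ quiet users are excluded, so $|\mathcal U|\ge(1-5/V)N$.

For $u\in\mathcal U$, let $a_u$ be the probability that every mini-slot of $S_u$ is used by another quiet user. In a plain scheme, a member in this situation is missed. Harris's inequality [17] states that increasing events of independent Bernoulli variables are positively correlated. Hence
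$$-\ln a_u\le\sum_{v\in S_u}\phi\big(\theta(d_v-1)\big),$$
where $\phi(x)=-\ln(1-e^{-x})$ and $\theta=-\ln(1-p)\ge M\rho$.

The function $\phi$ is decreasing, and $\phi(\theta)=\ln(1/p)\le\ln(1/\rho)$. Also $x\phi(x)\le(\ln2)^2$, which is the standard inequality $\ln y\,\ln(1-y)\le(\ln2)^2$ for $0<y<1$. Therefore
$$-\sum_{u\in\mathcal U}\ln a_u\le\sum_{v:\,d_v\ge2}d_v\,\phi\big(\theta(d_v-1)\big)\le V\Big(\frac{(\ln2)^2}{M\rho}+\ln\frac1\rho\Big).$$

The conditional mean of $Z_i$ is at least $p\sum_{u\in\mathcal U}a_u$, and $p\ge M\rho/2$. Jensen's inequality and (12) now give
$$\frac{\mathcal E}N\ge\frac{\lambda'}{16V^2}\exp\Big(-\frac{V(\ln2)^2}{\lambda'M^*}-\frac{V\ln(1/\rho)}{(1-5/V)N}\Big). \tag{14}$$
The last term in the exponent tends to zero as $N\to\infty$.

*Case $M>N$.* Lemma 1 gives $\mathcal E/N\ge1/4$.

Finally, $M^*I=V(\ln2)^2/(\lambda M^*)=(\ln2)\sqrt{IV/\lambda}$, and $\lambda'\to\lambda$ as $V\to\infty$. Thus (13) and (14) prove the lower bound. ∎
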